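# When Linear Quantiles Force the Irrepresentable Condition in Factor-Augmented Smoothed Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether removing latent factors is enough to make the quantile LASSO select the right variables. The quantile Hessian is weighted by the conditional density, so heteroscedasticity can correlate the idiosyncratic components again. Existing theory excludes this by assumption. We prove that the assumption often follows from the model. Suppose that the latent variables are independent and that the conditional quantiles are linear near the level of interest. Then the inverse Hessian is, up to signs and scaling, a diagonally dominant M-matrix. Consequently, for i.i.d. idiosyncratic components with any symmetric law or any unbounded law of finite variance, the irrepresentable condition holds for every support, in every dimension, and under arbitrarily strong heteroscedasticity. The proof identifies the relevant regression coefficients with hitting probabilities of a killed random walk. For bounded designs, we deduce selection consistency with estimated factors at signal strength $\sqrt{\log(np)/n}$, with no assumption on the Hessian. Counterexamples show that the conclusion can fail under bounded skewed laws, pairwise independence, linearity at only one level, or efficiency weighting.

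**Keywords:** quantile regression; irrepresentable condition; latent factor model; heteroscedasticity; variable selection

**MSC:** 62J07; 62H25; 62F12

## 1. Introduction

The LASSO [1] recovers a sparse model essentially only under the irrepresentable condition [2,3], which strongly correlated covariates tend to violate. Fan et al. [4] therefore replaced the covariates by their latent factors and idiosyncratic components. Zhang et al. [5] combined this idea with convolution-smoothed quantile regression [6,7] and named the method Farvsqr.

For least squares, the reason for the replacement is clear. Uncorrelated predictors have a diagonal Gram matrix, and heteroscedasticity leaves that matrix unchanged [8]. For quantile regression (QR), the Gram matrix is weighted by the conditional density of the response, and principal component analysis (PCA) does not see this weight. So does factor augmentation actually deliver the irrepresentable condition for QR?

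Earlier work leaves this open. Lee et al. [9], Fan et al. [4], and Zhang et al. [5] assume the condition for the Hessian of the loss. Tan et al. [10] avoid it through iterated concave penalization, but their strong oracle theorem still assumes a constant bound on the same row norms. Belloni and Chernozhukov [11] verify conditions for estimation in location-scale models, but these do not give exact selection without thresholding. Diagonal dominance of an inverse Gram matrix is known to have strong consequences for the LASSO [12,13]. We know of no result that derives it from a quantile model.

Our main contribution is such a result. When neighboring quantiles are linear, the reciprocal of the density is an affine function, and it is positive because quantiles do not cross. We show that this positivity is the killing rate of a random walk. The irrepresentable condition then reduces to the fact that hitting probabilities sum to less than one.

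Two classical one-variable ideas enter the proof: the correspondence between orthogonal polynomials and random walks, due to Karlin and McGregor [14], and the use of Stieltjes matrices to obtain nonnegative expansion coefficients, due to Wilson [15]. The passage to finite samples follows the primal–dual witness method [3] and the reparametrization in [4].

Section 2 sets out the model, and Section 3 constructs the random walk. Section 4 states the main results, Section 5 studies their sharpness, and Section 6 concludes. The proofs are in Appendix A.

## 2. Factor Model and Quantile Hessian

### 2.1. Notations

Write $[p]=\{1,\dots,p\}$. For a matrix, $\|\cdot\|_q$ is the induced norm, $\|\cdot\|_{\max}$ is the largest absolute entry, and $s_k(\cdot)$ is the $k$th largest singular value. Index sets in subscripts select subvectors and submatrices. Inequalities between vectors or matrices are entrywise. The *range* of a random variable is the smallest closed interval containing its support.

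### 2.2. Factor Model and Linear Quantiles

We observe $n$ i.i.d. copies of $(\mathbf x,y)$, where
$$\mathbf x=\Lambda\mathbf f+\boldsymbol\epsilon\in\mathbb R^p,\qquad \mathbf f\in\mathbb R^k.$$
Let $\mathbf v=(v_0,\dots,v_{p+k})^{\mathrm T}=(1,\boldsymbol\epsilon^{\mathrm T},\mathbf f^{\mathrm T})^{\mathrm T}$ and $d_l=(Ev_l^2)^{1/2}$.

**Assumption 1.** *The variables $v_1,\dots,v_{p+k}$ are independent and centered, with $0<d_l<\infty$.*

**Assumption 2.** *For all $t$ near $\tau$,*
$$P\big(y\le\beta_0(t)+\mathbf x^{\mathrm T}\boldsymbol\beta(t)\mid\mathbf v\big)=t,\tag{1}$$
*with coefficients differentiable at $\tau$. The error $e=y-\beta_0(\tau)-\mathbf x^{\mathrm T}\boldsymbol\beta(\tau)$ has a continuous, uniformly bounded conditional density $\varphi(\cdot\mid\mathbf v)$.*

No moment of $y$ is required. Put $\boldsymbol\beta^*=\boldsymbol\beta(\tau)$. Differentiating (1) gives the standard identity [16]
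$$\frac1{\varphi(0\mid\mathbf v)}=\sigma(\mathbf v):=\beta_0'(\tau)+\mathbf x^{\mathrm T}\boldsymbol\beta'(\tau).$$
Thus $\sigma$ is affine in $\mathbf v$, and its essential infimum $\underline\sigma$ is positive. We measure heteroscedasticity by $\kappa=\operatorname{ess\,sup}\sigma/\underline\sigma$. The vector $\boldsymbol\beta'(\tau)$ need not be sparse.

### 2.3. Regularized Estimator and Irrepresentable Condition

Let $\hat{\mathbf f}_i$ and $\hat{\boldsymbol\epsilon}_i$ be the scores and residuals of the rank-$k$ PCA of $X=(\mathbf x_1,\dots,\mathbf x_n)^{\mathrm T}$. Let $\mathcal L_h$ be the check loss at level $\tau$, convolved with a kernel $K$ at bandwidth $h$. Farvsqr minimizes
$$\frac1n\sum_{i=1}^n\mathcal L_h\big(y_i-\beta_0-\hat{\boldsymbol\epsilon}_i^{\mathrm T}\boldsymbol\beta-\hat{\mathbf f}_i^{\mathrm T}\boldsymbol\alpha\big)+\lambda\|\boldsymbol\beta\|_1.\tag{2}$$
Unlike [5], we leave the intercept unpenalized. The population Hessian in the limit $h\to0$ is
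$$H=E[\varphi(0\mid\mathbf v)\mathbf v\mathbf v^{\mathrm T}]=E[\mathbf v\mathbf v^{\mathrm T}/\sigma].$$

For $j\notin L$, let $\mathbf b^{j,L}=H_{LL}^{-1}H_{Lj}$. This is the coefficient vector of the regression of $v_j$ on $\mathbf v_L$ with weight $1/\sigma$. For $S\subsetneq[p]$, put $L(S)=\{0\}\cup S\cup\{p+1,\dots,p+k\}$ and
$$\mathrm{IR}(S)=\max_{j\in[p]\setminus S}\ \sum_{l\in S}\big|b_l^{j,L(S)}\big|.$$
The irrepresentable condition is $\mathrm{IR}(S)<1$.

## 3. Random Walk Representation

### 3.1. Methodology

Changing the signs of coordinates does not affect $\mathrm{IR}(S)$. After doing so, we can write
$$\sigma(\mathbf v)=g_0-\sum_{l\ge1}g_lv_l,\qquad g_l\ge0.\tag{3}$$
Let $D=\{0\}\cup\{l\ge1:g_l>0\}$. For $l\in D\setminus\{0\}$, the number $\mu_l=\operatorname{ess\,sup}v_l$ is positive and finite, because independence gives
$$\underline\sigma=g_0-\sum_{l\in D\setminus\{0\}}g_l\mu_l>0 .$$
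Set $\mu_0=1$.

If $l\notin D$, then $H_{lm}=0$ for all $m\ne l$. Hence $\mathbf b^{j,L}=\mathbf 0$ for $j\notin D$. For $j\in D$, it equals $\mathbf b^{j,L\cap D}$ padded with zeros. The variables that can violate the condition are therefore those that affect the spread of $y$ but not its $\tau$th quantile. We may restrict attention to $D$.

Suppose for now that each $v_l$, $l\in D\setminus\{0\}$, takes finitely many values, say $N_l+1$. Let $\boldsymbol\pi_l=(\pi_{l,0},\dots,\pi_{l,N_l})^{\mathrm T}$ be its orthonormal polynomials with positive leading coefficients. Thus $\pi_{l,0}=1$ and $\pi_{l,1}(x)=x/d_l$. In this basis, multiplication by $v_l$ is a symmetric tridiagonal matrix $J_l$ with positive entries next to the diagonal [17].

By independence, the products $\prod_l\pi_{l,m_l}(v_l)$ form an orthonormal basis of the functions of $\mathbf v_D$. This basis is indexed by lattice points $\mathbf m$. The function $v_l/d_l$ sits at the unit vector $\mathbf u_l$, and the constant sits at $\mathbf u_0=\mathbf 0$. Multiplication by $\sigma$ has the matrix
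$$A=g_0I-\sum_{l\in D\setminus\{0\}}g_lJ_l,$$
where $J_l$ acts on the $l$th index. This matrix is positive definite, and its off-diagonal entries are nonpositive. These two properties give a maximum principle, proved in Appendix A.

**Lemma 1.** *In the finitely valued case, let $j\in D$, $L\subseteq D\setminus\{j\}$ and $\mathbf b=\mathbf b^{j,L}$. Then $\mathbf b\ge\mathbf 0$, and every vector $\Phi$ with $A\Phi\ge\mathbf 0$ satisfies*
$$\sum_{l\in L}d_lb_l\Phi(\mathbf u_l)\le d_j\Phi(\mathbf u_j).$$

### 3.2. Selection of $\Phi$

The basic choice is $\Phi(\mathbf m)=\prod_l\pi_{l,m_l}(\mu_l)$, which evaluates the basis at the corner where $\sigma$ is smallest. It is positive and satisfies $A\Phi=\underline\sigma\Phi$.

The matrix with entries $-A_{\mathbf m\mathbf m'}\Phi(\mathbf m')/\Phi(\mathbf m)$ then generates a random walk killed at rate $\underline\sigma$. The number $\mu_lb_l/\mu_j$ is the probability that this walk, started at $\mathbf u_j$, first enters $\{\mathbf u_i:i\in L\}$ at $\mathbf u_l$. The proofs use only Lemma 1, with a modified $\Phi$ that gives an exact margin.

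## 4. Theoretical Analysis

We begin with the inequality behind all the positive results. It also holds for smaller powers of the weight, so put $H^{(a)}=E[\sigma^{-a}\mathbf v\mathbf v^{\mathrm T}]$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with signs as in (3). Choose $\mathbf z=(z_l)_{l\in D}$ with $z_0=1$, $z_l\ge\mu_l$ and $\sigma(\mathbf z)\ge0$. For all $j\in D$ and $L\subseteq D\setminus\{j\}$, we have $\mathbf b^{j,L}\ge\mathbf 0$ and*
$$\sum_{l\in L}z_lb^{j,L}_l\le c_jz_j,\qquad c_0=1,\quad c_j=\frac{g_jd_j^2}{g_jd_j^2+z_j\sigma(\mathbf z)}\quad(j\ge1).\tag{4}$$
*The same holds with $H^{(a)}$ in place of $H$ for every $0<a\le1$.*

The choice $\mathbf z=\boldsymbol\mu$ is always allowed, and it gives $c_j<1$ for $j\ge1$. Taking $L=D\setminus\{j\}$ shows that $H_{DD}^{-1}$ has nonpositive off-diagonal entries and that $H_{DD}^{-1}\boldsymbol\mu\ge\mathbf 0$.

For a centered law $P$ with bounded range $[-\nu,\mu]$, define its imbalance as $\iota(P)=\max(\mu/\nu,\nu/\mu)$. For an unbounded law, set $\iota(P)=1$. Every symmetric law has imbalance one.

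**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every $p$, $k$ and $S$.*

*(i) If the $\epsilon_l$ have a common law $P$, then $\mathrm{IR}(S)<\iota(P)$. In particular, the irrepresentable condition holds whenever $P$ is symmetric or unbounded.*

*(ii) If the $\epsilon_l$ have a common range $[-\mu,\mu]$ and $\kappa<\infty$, then $\mathrm{IR}(S)\le(\kappa-1)/(\kappa+1)$.*

*(iii) If the $\epsilon_l$ have arbitrary laws with a common variance and $\kappa<\infty$, then $\mathrm{IR}(S)\le(\kappa-1)^2/(4\kappa)$.*

Assumption 3 of [5] also counts the intercept and factor coefficients. If every coordinate of $(\boldsymbol\epsilon,\mathbf f)$ has range $[-1,1]$, the proof of (ii) bounds the full norm $\|\mathbf b^{j,L(S)}\|_1$ by $(\kappa-1)/(\kappa+1)$. That constant is attained for every $\kappa$: take $\epsilon_j=\pm1$ and $\sigma=g_0-g_j\epsilon_j$, so that $b_0=g_j/g_0$.

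We now turn to the estimator. Let $S=\operatorname{supp}(\boldsymbol\beta^*)$, $s=\max(|S|,1)$ and $\ell=\log(np)$. The model may vary with $n$.

**Assumption 3.** *The number $k$, a constant $B\ge1$, and the kernel are fixed. The kernel is a bounded symmetric density with finite variance. We have $|v_l|\le B$, $d_l^2\ge1/B$, $\|\Lambda\|_{\max}\le B$ and $s_k(\Lambda)^2\ge p/B$. The density $\varphi(\cdot\mid\mathbf v)$ is bounded by $B$ and is $B$-Lipschitz, and $\varphi(0\mid\mathbf v)\ge1/B$.*

**Assumption 4.** *For a sufficiently large constant $C_0$, as $n\to\infty$,*
$$\lambda\ge C_0\big(\sqrt{\ell/n}+h^2\big),\qquad s\lambda\to0,\qquad \frac{s^2}{p}\to0,\qquad\frac{s^2\ell}{nh}\to0 .$$

For $h=(\ell/n)^{1/4}$ and $\lambda=2C_0\sqrt{\ell/n}$, it suffices that $s^{8/3}\ell=o(n)$ and $s^2=o(p)$.

**Theorem 3.** *Let Assumptions 1–4 hold. Suppose either that the $\epsilon_l$ have a common range $[-\mu,\mu]$, or that they have a common variance and $\kappa\le5.8$. With probability tending to one, (2) has a minimizer and every minimizer satisfies*
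$$\operatorname{supp}(\hat{\boldsymbol\beta})\subseteq S,\qquad\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\le C\lambda,$$
*where $C$ depends only on $B$. All signs are therefore recovered if $\min_{l\in S}|\beta_l^*|>C\lambda$.*

*The conclusion also holds for correlated components $\boldsymbol\epsilon=\Gamma\boldsymbol\xi$, provided that $\boldsymbol\xi$ satisfies the hypotheses placed on $\boldsymbol\epsilon$ and $\max(\|\Gamma-I\|_1,\|\Gamma-I\|_\infty)\le\eta_0$. Here $\eta_0>0$ depends only on $B$.*

Both Hessian conditions of [5], the irrepresentable condition and the bound on $\|H_{LL}^{-1}\|_\infty$, are thus replaced by conditions on the model. In the common-range case, the density ratio may be any constant.

## 5. Sharpness Study

The following exact examples show what each hypothesis contributes.

**Theorem 4.**

*(i) Skewness. Let $P$ be centered and bounded, with atoms at both ends of its range. Over all models satisfying Assumptions 1 and 2 with $\epsilon_l\sim P$, and over all $S$, we have $\sup\mathrm{IR}(S)=\iota(P)$.*

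*(ii) The exponent. For every $a>1$, there is such a model with Rademacher components in which $H^{(a)}$ gives $\mathrm{IR}(S)>1$.*

*(iii) The density ratio. For every $\kappa>1$, the supremum of $\mathrm{IR}(S)$ over such models with ratio $\kappa$ and i.i.d. two-point components is at least $(\kappa-1)^2/(16\kappa)$.*

*(iv) Linearity and independence. Either require (1) only at $t=\tau$, or weaken independence to pairwise independence. In each case, for every density ratio $\kappa>1$ and every odd $s$, there is a model with Rademacher components and $|S|=s$ such that*
$$\mathrm{IR}(S)\ge\frac{\kappa-1}{\kappa+1}\sqrt{\frac s3}.$$

*Fix any of the examples constructed for (i), (iii) or (iv) with $\mathrm{IR}(S)>1$. For suitable signs of $\boldsymbol\beta^*$, and under Assumptions 3 and 4, the probability that Farvsqr recovers those signs tends to zero.*

Part (i) and Theorem 2(i) settle the question for finitely supported laws. The condition holds in every model exactly when the mean is the midpoint of the range. For centered Bernoulli$(1/4)$ components, two active variables already give values approaching $21/16$.

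Part (ii) shows that ordinary QR sits at the critical exponent $a=1$. Weighting the loss by the conditional density, as is done for efficiency [16], produces $H^{(2)}$ and can destroy the condition.

Part (iv) shows that decorrelation alone is insufficient. With exactly uncorrelated components, arbitrarily mild heteroscedasticity can defeat selection once $s$ is large.

## 6. Conclusions

Factor augmentation delivers the irrepresentable condition for QR when the latent variables are independent, the idiosyncratic components share a law of imbalance one, and neighboring quantiles are linear. The strength of the heteroscedasticity and the size of the support then impose no restriction. None of these three hypotheses can simply be dropped.

Two matters remain open. For arbitrary laws with a common variance, the critical density ratio lies between $3+2\sqrt2$ and $9+4\sqrt5$, and we have not determined it. We also do not treat factors whose coordinates are arbitrarily dependent.

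## Abbreviations

| | |
|---|---|
| QR | Quantile regression |
| PCA | Principal component analysis |
| Farvsqr | The factor-augmented estimator (2) |

## Appendix A

### Appendix A.1. Proof of Lemma 1

A positive definite matrix $M$ with nonpositive off-diagonal entries has a nonnegative inverse. Indeed, for $c>\|M\|_2$,
$$M^{-1}=c^{-1}\sum_{m\ge0}(I-M/c)^m,$$
and every term is nonnegative. This applies to $A$ and to its principal submatrices.

Let $r=v_j-\sum_{l\in L}b_lv_l$, and let $\psi$ be the coefficient vector of $r/\sigma$ in the product basis. Writing $\mathbf 1_{\mathbf m}$ for a coordinate vector, we have
$$A\psi=d_j\mathbf 1_{\mathbf u_j}-\sum_{l\in L}d_lb_l\mathbf 1_{\mathbf u_l}.\tag{A1}$$
The normal equations $E[v_lr/\sigma]=0$ say that $\psi$ vanishes on $\{\mathbf u_l:l\in L\}$. On the complement $O$ of this set, (A1) reads $A_{OO}\psi_O=d_j\mathbf 1_{\mathbf u_j}$. Hence $\psi\ge\mathbf 0$.

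For $l\in L$, it follows that
$$-d_lb_l=\sum_{\mathbf m\in O}A_{\mathbf u_l\mathbf m}\psi(\mathbf m)\le0.$$
Finally, by the symmetry of $A$,
$$0\le\psi^{\mathrm T}A\Phi=d_j\Phi(\mathbf u_j)-\sum_{l\in L}d_lb_l\Phi(\mathbf u_l).\qquad\square$$

### Appendix A.2. Proof of Theorem 1

The proof uses only independence and the fact that $\sigma$ has the form (3) with $\underline\sigma>0$.

*Step 1: finitely valued coordinates.* For $1\le m\le N_l$, the zeros of $\pi_{l,m}$ lie in the interior of the range of $v_l$ [17]. Hence $\boldsymbol\pi_l(z_l)>\mathbf 0$.

Each entry of $(xI-J_l)\boldsymbol\pi_l(x)$ is a polynomial vanishing at all $N_l+1$ support points. All entries except the last have degree at most $N_l$, so they vanish identically. The last has degree $N_l+1$ and a positive leading coefficient. Therefore
$$(z_lI-J_l)\boldsymbol\pi_l(z_l)\ge\mathbf 0.\tag{A2}$$

Write $A=\sigma(\mathbf z)I+\sum_lg_l(z_lI-J_l)$, and let $\Phi_0=\bigotimes_l\boldsymbol\pi_l(z_l)$. By (A2),
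$$A\Phi_0\ge\sigma(\mathbf z)\Phi_0\ge\mathbf 0,\qquad d_l\Phi_0(\mathbf u_l)=z_l.\tag{A3}$$
Lemma 1 now gives nonnegativity for every $j$, and (4) for $j=0$.

For $j\ge1$, define $\Phi$ by replacing the $j$th factor of $\Phi_0$ with
$$\phi=c_j\boldsymbol\pi_j(z_j)+(1-c_j)\mathbf 1_0\ge\mathbf 0.$$
Since $J_j\mathbf 1_0=d_j\mathbf 1_1$, (A2) yields
$$\big[\sigma(\mathbf z)I+g_j(z_jI-J_j)\big]\phi\ge c_j\sigma(\mathbf z)\boldsymbol\pi_j(z_j)-(1-c_j)g_jd_j\mathbf 1_1.$$
Only entry $1$ on the right could be negative. It equals $c_j\sigma(\mathbf z)z_j/d_j-(1-c_j)g_jd_j$, which is zero by the definition of $c_j$. Applying (A2) to the other factors gives $A\Phi\ge\mathbf 0$.

We have $d_j\Phi(\mathbf u_j)=c_jz_j$, and $d_l\Phi(\mathbf u_l)=z_l$ for $l\ne j$. Lemma 1 proves (4).

We record one further bound. Since $A^{-1}\ge0$, (A3) gives $\sigma(\mathbf z)A^{-1}\Phi_0\le\Phi_0$. Also $H_{jl}=d_jd_l(A^{-1})_{\mathbf u_j\mathbf u_l}$. Thus, for $j\in D$,
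$$H_{DD}\ge0,\qquad\sigma(\mathbf z)\sum_{l\in D}H_{jl}\,z_l/d_l^2\le z_j.\tag{A4}$$

*Step 2: general laws.* Replace each $v_l$ by its conditional expectation on a finite partition of its range. Refine the partitions so that these approximations converge almost surely and in $L^2$. They are independent, centered, and at most $\mu_l$, so Step 1 applies with the same $\mathbf z$.

The weights remain bounded by $1/\underline\sigma$ and converge almost surely. The products of coordinates converge in $L^1$. Hence the variances and Hessians converge. Since $H$ is positive definite, the coefficients converge as well. Nonnegativity, (4) and (A4) all pass to the limit.

*Step 3: $0<a<1$.* Let $U$ be independent of $\mathbf v$, with density proportional to $u^{-a}$ on $(0,m)$. Adjoin the coordinate $v_*=EU-U$, with $g_*=1$ and $z_*=EU$, and replace $\sigma$ by $\sigma+U$. The value $\sigma(\mathbf z)$ is unchanged.

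Apply Step 2 with the new coordinate outside $L$. This proves the assertions for the weight $\int_0^mu^{-a}(\sigma+u)^{-1}du$. As $m\to\infty$, that weight increases to $\sigma^{-a}\pi/\sin(\pi a)$, and dominated convergence completes the proof. $\square$

### Appendix A.3. Proof of Theorem 2

By Section 3.1, we may assume that $j\in D$ and $S\subseteq D$. When $v_l$ has bounded range $[-\nu_l,\mu_l]$, the inequality $E(\mu_l-v_l)(v_l+\nu_l)\ge0$ gives
$$d_l^2\le\mu_l\nu_l.\tag{A5}$$
When $\kappa<\infty$, independence gives
$$\sum_{l\in D\setminus\{0\}}g_l(\mu_l+\nu_l)=(\kappa-1)\underline\sigma.\tag{A6}$$

(i) Take $\mathbf z=\boldsymbol\mu$, so that $c_j<1$. If $P$ is bounded, then $\mu_j/\mu_l\le\iota(P)$ for $l\in S$, and (4) gives the claim. If $P$ is unbounded on exactly one side, only one orientation makes $\mu_l$ finite. Thus $\mu_l=\mu_j$ for $l\in S$, and (4) applies again. If $P$ is unbounded on both sides, then $D\cap[p]$ is empty.

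(ii) By (A5) and (A6), $d_j^2\le\mu^2$ and $2g_j\mu\le(\kappa-1)\underline\sigma$. With $\mathbf z=\boldsymbol\mu$,
$$\sum_{l\in S}b_l\le c_j\le\frac{g_j\mu}{g_j\mu+\underline\sigma}\le\frac{\kappa-1}{\kappa+1}.$$

(iii) Rescale so that the common variance and $\underline\sigma$ both equal one. Since $j\in D$, we have $\kappa>1$. Put
$$x=\frac1{\kappa-1},\qquad\zeta=2\sqrt{x(1+x)},\qquad R_l=g_l(\mu_l+1/\mu_l).$$
By (A5) and (A6), $x\sum_{l\in S\cup\{j\}}R_l\le1$. The arithmetic–geometric mean inequality gives $\zeta\le(1+x)\mu_l+x/\mu_l$ and $\zeta\le x\mu_j+(1+x)/\mu_j$. Equivalently,
$$g_l(\zeta-\mu_l)\le xR_l,\qquad g_j\zeta\le xR_j+g_j/\mu_j.$$

Take $z_l=\max(\mu_l,\zeta)$ for $l\in S$, and $z_l=\mu_l$ otherwise. Then $\sigma(\mathbf z)\ge1-x\sum_{l\in S}R_l\ge xR_j$. By (4),
$$\zeta\sum_{l\in S}b_l\le\frac{g_j}{g_j/\mu_j+\sigma(\mathbf z)}\le\frac1\zeta.$$
Finally, $\zeta^{-2}=(\kappa-1)^2/(4\kappa)$. $\square$

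### Appendix A.4. Proof of Theorem 3

The following lemma does not require Assumptions 1 and 2, so it also covers the counterexamples. Let $F$ and $\mathcal E$ have rows $\mathbf f_i^{\mathrm T}$ and $\boldsymbol\epsilon_i^{\mathrm T}$, and let $L=L(S)$.

**Lemma A1.** *Suppose that $P(e\le0\mid\mathbf v)=\tau$ and that Assumption 3 holds. For a constant $W\ge1$, suppose that the eigenvalues of $E\mathbf v\mathbf v^{\mathrm T}$ lie in $[1/W,W]$ and that*
$$P\big(\|\mathcal E\|_2\le W(\sqrt n+\sqrt p)\big)\to1,\qquad\|H_{LL}^{-1}\|_\infty\le W,\qquad\max_{j\notin L}\|\mathbf b^{j,L}\|_1\le W.$$
*Fix $\eta\in(0,1)$, and let Assumption 4 hold with $C_0$ large in terms of $B,k,K,W,\eta$. With probability tending to one:*

*(a) if $\mathrm{IR}(S)\le1-\eta$, then (2) has a minimizer, and every minimizer satisfies $\operatorname{supp}(\hat{\boldsymbol\beta})\subseteq S$ and $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\le2W\lambda$;*

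*(b) if $|\sum_{l\in S}b_l^{j,L}\operatorname{sign}(\beta_l^*)|\ge1+\eta$ for some $j\notin L$, then no minimizer has $\operatorname{sign}(\hat{\boldsymbol\beta})=\operatorname{sign}(\boldsymbol\beta^*)$.*

**Proof.** All random bounds below hold with probability tending to one. The constants $c,C$ do not depend on $C_0$.

*Step 1: PCA.* Let $\hat U$ contain the top $k$ right singular vectors of $X=F\Lambda^{\mathrm T}+\mathcal E$. The singular values of $F$ are of order $\sqrt n$. Two applications of Weyl's inequality give
$$s_k(F\Lambda^{\mathrm T}\hat U)\ge s_k(X)-\|\mathcal E\|_2\ge s_k(F\Lambda^{\mathrm T})-2\|\mathcal E\|_2\ge c\sqrt{np}.$$
Thus $G=\hat U(\Lambda^{\mathrm T}\hat U)^{-1}$ exists, and $\|G\|_2\le C/\sqrt p$. Put
$$\bar F=XG=F+\mathcal EG,\qquad\bar{\mathcal E}=X-\bar F\Lambda^{\mathrm T}=\mathcal E-\mathcal EG\Lambda^{\mathrm T}.$$
Let $\bar{\mathbf v}_i^{\mathrm T}$ be the rows of $(\mathbf 1,\bar{\mathcal E},\bar F)$. Since $\|\bar{\mathbf v}_i-\mathbf v_i\|_\infty\le C\|G^{\mathrm T}\boldsymbol\epsilon_i\|_2$,
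$$\max_i\|\bar{\mathbf v}_i\|_\infty\le C,\qquad\frac1n\sum_i\|\bar{\mathbf v}_i-\mathbf v_i\|_\infty^2\le C\Big(\frac1n+\frac1p\Big).\tag{A7}$$

The matrix $\bar F$ has the same column space as the PCA scores. Since $\boldsymbol\alpha$ is unpenalized, using $\bar{\mathbf v}_i$ in (2) leaves the minimizing values of $\boldsymbol\beta$ unchanged. Call the resulting loss $R$. For $\boldsymbol\theta^*=(\beta_0(\tau),\boldsymbol\beta^*,\Lambda^{\mathrm T}\boldsymbol\beta^*)$, we have exactly $y_i-\bar{\mathbf v}_i^{\mathrm T}\boldsymbol\theta^*=e_i$.

*Step 2: expansion of the gradient.* Define
$$\mathcal B=\{\boldsymbol\delta:\operatorname{supp}(\boldsymbol\delta)\subseteq L,\ \|\boldsymbol\delta\|_\infty\le4W\lambda\},\qquad\Delta(\boldsymbol\delta)=\nabla R(\boldsymbol\theta^*+\boldsymbol\delta)-H\boldsymbol\delta.$$
We claim that
$$\sup_{\mathcal B}\|\Delta\|_\infty\le C(\sqrt{\ell/n}+h^2)+o(\lambda).\tag{A8}$$

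Put $w_i=\varphi(0\mid\mathbf v_i)$. By Hoeffding's inequality and (A7), the matrices $n^{-1}\sum_iw_i\bar{\mathbf v}_i\bar{\mathbf v}_i^{\mathrm T}$ and $n^{-1}\sum_i\bar{\mathbf v}_i\bar{\mathbf v}_i^{\mathrm T}$ differ from $H$ and $E\mathbf v\mathbf v^{\mathrm T}$, respectively, by at most $C(\sqrt{\ell/n}+p^{-1/2})=o(1/s)$ in max norm. Hence, uniformly on $\mathcal B$,
$$\Big\|\frac1n\sum_iw_i\bar{\mathbf v}_i\bar{\mathbf v}_i^{\mathrm T}\boldsymbol\delta-H\boldsymbol\delta\Big\|_\infty=o(\lambda),\qquad\frac1n\sum_i(\bar{\mathbf v}_i^{\mathrm T}\boldsymbol\delta)^2\le Cs\lambda^2.\tag{A9}$$

Condition on $\mathbf v_1,\dots,\mathbf v_n$, which fixes the $\bar{\mathbf v}_i$. Let $\mathcal K$ be the distribution function of $K$, and put $q_i(u)=\mathcal K((u-e_i)/h)-\tau$. Then
$$\nabla R(\boldsymbol\theta^*+\boldsymbol\delta)=\frac1n\sum_iq_i(\bar{\mathbf v}_i^{\mathrm T}\boldsymbol\delta)\bar{\mathbf v}_i.$$
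The Lipschitz condition and the symmetry of $K$ give $|Eq_i(u)-w_iu|\le C(u^2+h^2)$. By (A9), the conditional mean of $\Delta$ has sup norm at most $Ch^2+o(\lambda)$. At $\boldsymbol\delta=\mathbf 0$, Hoeffding's inequality bounds the centered gradient by $C\sqrt{\ell/n}$.

It remains to control the centered increments. The variable $q_i(u)-q_i(0)$ has a fixed sign. Its absolute value is at most $\min(1,C|u|/h)$, and its absolute mean is at most $B|u|$. Its second moment is therefore at most $Cu^2/h$.

A grid of mesh $\lambda/n$ in $\mathcal B$ has at most $\exp(Cs\ell)$ points. Bernstein's inequality, (A9), and a union bound over grid points and coordinates bound the centered increments on the grid by
$$C\Big(\lambda\sqrt{\frac{s^2\ell}{nh}}+\frac{s\ell}{n}\Big)=o(\lambda).$$
Moving off the grid costs at most $Cs\lambda/(nh)=o(\lambda)$. This proves (A8). For large $C_0$, we obtain
$$\sup_{\mathcal B}\|\Delta\|_\infty\le\frac{\eta\lambda}{2(1+W)}.$$

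*Step 3: the witness.* For $\boldsymbol\delta\in\mathcal B$, let $T(\boldsymbol\delta)$ minimize
$$\tfrac12\boldsymbol\delta'^{\mathrm T}H\boldsymbol\delta'+\Delta(\boldsymbol\delta)^{\mathrm T}\boldsymbol\delta'+\lambda\|(\boldsymbol\theta^*+\boldsymbol\delta')_S\|_1$$
over vectors $\boldsymbol\delta'$ supported in $L$. Strong convexity makes $T$ well defined and continuous. Moreover,
$$T(\boldsymbol\delta)_L=-H_{LL}^{-1}\big(\Delta_L(\boldsymbol\delta)+\lambda\boldsymbol\omega\big),$$
where the subgradient $\boldsymbol\omega$ is supported in $S$ and has $\|\boldsymbol\omega\|_\infty\le1$. Thus $\|T(\boldsymbol\delta)\|_\infty\le2W\lambda$, and Brouwer's theorem gives a fixed point.

Consider the penalized problem in the variable $\boldsymbol\delta$, restricted to $L$. Its solutions in $\mathcal B$ are exactly the fixed points of $T$. Its solution set is convex, meets $\mathcal B$, and contains no point with sup norm in $(2W\lambda,4W\lambda]$. Hence every restricted solution has sup norm at most $2W\lambda$. At any such solution, for $j\notin L$,
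$$\Big|\nabla_jR+\lambda\sum_{l\in S}b_l^{j,L}\omega_l\Big|=\big|\Delta_j-(\mathbf b^{j,L})^{\mathrm T}\Delta_L\big|\le\frac{\eta\lambda}2.$$

In case (a), this gives $|\nabla_jR|\le(1-\eta/2)\lambda$. By convexity, the objective at any $\boldsymbol\theta$ exceeds the restricted minimum by at least $(\eta\lambda/2)\|\boldsymbol\theta_{L^c}\|_1$. The global and restricted solutions therefore coincide.

In case (b), a global minimizer with the correct signs would be a restricted solution with $\boldsymbol\omega_S=\operatorname{sign}(\boldsymbol\beta_S^*)$. It would have $|\nabla_jR|>\lambda$, contradicting optimality. $\square$

**Proof of Theorem 3.** Assumption 3 gives $\kappa\le B^2$. Theorem 2(ii) or (iii) therefore gives $\mathrm{IR}(S)\le1-\eta$, with $\eta>0$ depending only on $B$.

By (A5), $B^{-2}\le\mu_l\le B$ for $l\in D$. Theorem 1 then gives $\|\mathbf b^{j,L'}\|_1\le B^3$ for every $L'$ and every $j\notin L'$.

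Up to ordering, row $j$ of $H_{LL}^{-1}$ is $(1,-\mathbf b^{j,L\setminus\{j\}})/E[r^2/\sigma]$, where $r$ is the corresponding residual. Since $E[r^2/\sigma]\ge d_j^2/B\ge B^{-2}$,
$$\|H_{LL}^{-1}\|_\infty\le B^2(1+B^3).$$
The matrix $E\mathbf v\mathbf v^{\mathrm T}$ is diagonal. The entries of $\mathcal E$ are independent, centered and bounded, so $\|\mathcal E\|_2\le C(\sqrt n+\sqrt p)$ with probability tending to one ([18], Theorem 4.4.5). Lemma A1(a) applies.

Now let $\boldsymbol\epsilon=\Gamma\boldsymbol\xi$, and let $H'$ be the Hessian for $(1,\boldsymbol\xi,\mathbf f)$. The preceding bounds hold for $H'$. By (A4) with $\mathbf z=\boldsymbol\mu$, we also have $\|H'\|_\infty\le C$.

We have $H=\tilde\Gamma H'\tilde\Gamma^{\mathrm T}$ with $\tilde\Gamma=\operatorname{diag}(1,\Gamma,I)$, so $\|H-H'\|_\infty\le C\eta_0$. By a Neumann series, $H_{LL}^{-1}$ and $H_{L^cL}H_{LL}^{-1}$ differ from their counterparts for $H'$ by at most $C\eta_0$ in the same norm. Also $\|\Gamma-I\|_2\le\eta_0$. For small $\eta_0$, all hypotheses of Lemma A1(a) persist with adjusted constants. $\square$

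### Appendix A.5. Proof of Theorem 4

In every example, $y=\mathbf x^{\mathrm T}\boldsymbol\beta^*+\sigma e_0$. Here $e_0$ is an independent Cauchy variable, shifted and scaled to have $\tau$th quantile zero and density one at zero. The scale $\sigma$ depends on finitely many $\epsilon_l$, whose rows of $\Lambda$ we set to zero. Assumption 2 then holds whenever $\sigma$ is affine and bounded away from zero. The remaining coordinates are independent and do not affect the calculations. Take $S=[N]$ and $j=N+1$.

(i) and (ii). Let the range be $[-\nu,\mu]$, with $\mu\ge\nu$ after a reflection. For $t,\gamma>0$, put
$$T=\sum_{l\le N}(\epsilon_l+\nu),\qquad Z=\mu-\epsilon_j,\qquad\sigma=t+\gamma Z+T,\qquad w=\sigma^{-a}.$$
By exchangeability, $\mathrm{IR}(S)=N|b|$, where
$$b=\frac{E[wZT]-E[wZ]E[wT]/Ew}{E[wT^2]-(E[wT])^2/Ew}.$$

As $t\downarrow0$, we have $Ew\to\infty$, because $P(Z=T=0)>0$. The other four expectations have finite limits. For $a=1$, this follows from $wZ\le1/\gamma$ and $wT\le1$. For Rademacher components, it follows from finiteness of the support. Letting $\gamma\downarrow0$ next gives
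$$Nb\longrightarrow\frac{N\mu\,E[T^{1-a};T>0]}{E[T^{2-a};T>0]}.\tag{A10}$$
For $a=1$, the limit is $(\mu/\nu)P(T>0)$, which tends to $\iota(P)$ as $N\to\infty$. Together with Theorem 2(i), this proves (i).

For Rademacher components, $ET=N$. The limit in (A10) exceeds one exactly when the following quantity is positive:
$$E[(N-T)T^{1-a};T>0]=E[(N-T)(T^{1-a}-N^{1-a});T>0]-N^{2-a}2^{-N}.$$
If $a>1$, the integrand on the right is nonnegative. For even $N$, the event $T=N+2$ alone contributes an amount of order $N^{-a-1/2}$. This dominates the last term for large $N$, which proves (ii).

(iii) Let $m=\kappa^{-1/2}$, and use the centered law on $\{-m,1/m\}$. With $\bar\epsilon=N^{-1}\sum_{l\le N}\epsilon_l$, set
$$\sigma=1+g(1/m-\epsilon_j)+g(m+\bar\epsilon),\qquad2g(m+1/m)=\kappa-1.$$
Its range is $[1,\kappa]$. Summing over the two values of $\epsilon_j$ gives
$$\chi(t):=\frac{E[\epsilon_j/\sigma\mid\bar\epsilon=t]}{E[1/\sigma\mid\bar\epsilon=t]}=\frac{g}{1+2gm+gt}.$$

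Let $U,U'$ be independent copies of $\bar\epsilon$ under the probability law weighted by $1/\sigma$. By exchangeability,
$$\sum_{l\in S}b_l=\frac{E[(\chi(U)-\chi(U'))(U-U')]}{E(U-U')^2}.$$
The weighted law has density in $[1/\kappa,\kappa]$ with respect to the original law. Thus $E(U-U')^2\ge c/N$ and $E|U|^3\le CN^{-3/2}$. Since $\chi''$ is bounded on $[-m,1/m]$, the ratio tends to
$$\chi'(0)=-\frac{g^2}{(1+2gm)^2}=-\frac{(\kappa-1)^2}{16\kappa}.$$

(iv) Take $N=s$, and let $\epsilon_1,\dots,\epsilon_{s+1}$ be independent Rademacher variables. Put
$$Y=\sum_{l\le s}\epsilon_l,\qquad\chi=\epsilon_j\operatorname{sign}(Y),\qquad\vartheta=\frac{\kappa-1}{\kappa+1},\qquad\sigma=1-\vartheta\chi.$$
This gives independent components and a linear $\tau$th quantile. If we also set $\epsilon_{s+2}=\chi$, the components are pairwise independent and every quantile is linear.

In both cases, $1/\sigma=(1+\vartheta\chi)/(1-\vartheta^2)$, and $\chi$ is independent of $\mathbf v_{L(S)}$. Hence $H_{L(S)L(S)}$ is diagonal, and $b_l=\vartheta E[\epsilon_l\operatorname{sign}(Y)]$ for $l\in S$. By Hölder's inequality,
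$$\sum_{l\in S}b_l=\vartheta E|Y|\ge\vartheta\frac{(EY^2)^{3/2}}{(EY^4)^{1/2}}\ge\vartheta\sqrt{s/3}.$$

For the last assertion, fix an example and let $p$ grow by adding independent coordinates. The hypotheses of Lemma A1 hold for a fixed $W$; the one dependent column in (iv) adds at most $\sqrt n$ to $\|\mathcal E\|_2$. Choose the signs of $\boldsymbol\beta_S^*$ to match those of $\mathbf b_S^{j,L(S)}$ and apply Lemma A1(b). $\square$
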